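# The Limit Law of the Neural Tangent Kernel at Proportional Depth and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Tangent Kernel (NTK) of a fully-connected ReLU network remains random at initialization when depth grows in proportion to width. Earlier results in this regime concern the first two moments of a diagonal element and bounds for the other elements. We prove that the whole NTK matrix on a fixed number of inputs converges in distribution, with all joint moments, and we identify the limit in every phase of initialization. In the chaotic phase, at the edge of chaos (EOC) and throughout a critical window around the EOC, the limit is a random positive definite matrix described by an explicit diffusion. Its law does not depend on the inputs. In the ordered phase the limit is deterministic and has rank one. We also compute the dispersion of the diagonal elements in closed form. This corrects the chaotic and EOC formulas of Seleznova & Kutyniok (2022), which are too small at every positive depth-to-width ratio.

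## 1. Introduction

The response of a neural network $f$ to a small gradient step is governed by the kernel

$$\Theta(x,\tilde x):=\langle\nabla_{\mathbf w}f(x),\nabla_{\mathbf w}f(\tilde x)\rangle,$$

where $\mathbf w$ collects the trainable parameters. Jacot et al. (2018) showed that this kernel, the NTK, has a deterministic limit as the width $M$ grows at fixed depth $L$. Hanin & Nica (2020) proved that concentration fails when $L/M$ stays positive, and they asked for an exact description of the statistics of the NTK at initialization. We give such a description for Gaussian weights. Earlier work falls into two groups.

**Diagonal elements.** Hanin & Nica (2020) determined $\mathbb E[\Theta^2(x,x)]$ at the EOC up to universal constants. The closest work to ours is Seleznova & Kutyniok (2022). Their Theorem 3.1 states limits for the dispersion $\mathbb E[\Theta^2(x,x)]/\mathbb E^2[\Theta(x,x)]$ in the three phases of Poole et al. (2016). Roberts et al. (2022) computed NTK fluctuations to leading order in $L/M$, and Matveev et al. (2026) studied the dispersion of convolutional networks numerically. These results do not determine a limit law.

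**Non-diagonal elements.** If width tends to infinity before depth, the ratio of non-diagonal to diagonal elements at the EOC tends to $1/4$ (Xiao et al., 2020; Hayou et al., 2022; Terjék & González-Sánchez, 2025a). Terjék & González-Sánchez (2025b) proved concentration of the matrix when the widths grow quadratically with the layer index. For $L$ proportional to $M$, Seleznova & Kutyniok (2022) state inequalities for the first two moments.

More is known about the forward pass. Li et al. (2022) derived a stochastic differential equation (SDE) for the covariance of networks with nearly linear activations. For ReLU, the angle between two inputs was studied by Jakub & Nica (2024), by Li & Nica (2024), who found an SDE with a singularity at time zero, and by Matzberger & Prochno (2026) for $L=o(M)$. Li (2026) has presented joint work with Hanin and Noci on feature learning in the proportional limit; we have not compared its details with ours. We know of no earlier limit law for the ReLU NTK in this regime.

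### 1.1. Contributions

- We find the **limit law of the NTK matrix** and prove convergence of all joint moments (Theorem 3.1). This covers the three phases and the window $\sigma_w^2=2+O(1/M)$ that joins them.
- We express a **diagonal element** through Brownian motions and obtain the **corrected dispersion** (Theorem 3.2).
- We give an **exact second moment** for the weight component of the NTK at arbitrary finite widths (Theorem 3.3).
- We show that, at small positive depth-to-width ratios, the **shape of the limiting matrix is random** as well as its scale (Theorem 3.4).

## 2. Preliminaries

We use the model of Seleznova & Kutyniok (2022). The widths are $n_0,\dots,n_{L-1}$ and $n_L=1$. With $\phi(s)=\max(s,0)$,

$$\mathbf x^0=x,\qquad \mathbf h^\ell=\mathbf W^\ell\mathbf x^{\ell-1}+\mathbf b^\ell,\qquad \mathbf x^\ell=\phi(\mathbf h^\ell),\qquad f(x)=\mathbf h^L.$$

Derivatives are computed by the chain rule with $\phi'(s)=1_{s>0}$. The NTK is the sum of a weight component $\Theta_W$ and a bias component $\Theta_b$. We fix $m$, take unit inputs $x_1,\dots,x_m$, and write $\Theta$ for the matrix $(\Theta(x_p,x_q))_{p,q\le m}$.

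### 2.1. Initialization and scaling

The entries of $\mathbf W^\ell$ are independent $\mathcal N(0,\sigma_w^2/n_{\ell-1})$ variables. The biases are trainable and start at zero. Put $a:=\sigma_w^2/2$, which may depend on $M$. Unless stated otherwise, all hidden widths equal $M$ and

$$\frac LM\to\lambda\in(0,\infty),\quad \frac{n_0}M\to\alpha_0\in[0,\infty),\quad M\log a\to\gamma\in[-\infty,\infty],\quad M\min_{p\ne q}\|x_p-x_q\|\to\infty. \tag{1}$$

The chaotic phase (fixed $a>1$), the EOC ($a=1$) and the ordered phase (fixed $a<1$) correspond to $\gamma=\infty$, $0$ and $-\infty$. We normalize the kernel by

$$\mu_M:=\sum_{\ell=1}^L\Big(a^{L-1}\frac{n_{\ell-1}}{n_0}+a^{L-\ell}\Big).$$

For $\gamma>-\infty$ we set

$$v(t):=\alpha_0e^{-\gamma t},\qquad Z(t):=\int_0^t(1+v(s))\,ds,$$

with $v\equiv0$ if $\gamma=\infty$.

### 2.2. The limiting diffusion

Throughout, $i=(p,r)$ and $j=(q,r')$ denote pairs in $\{1,\dots,m\}^2$. Here $p,q$ label inputs, and $r,r'$ will label random directions in parameter space.

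Let $\Gamma$ be the covariance of a centered Gaussian vector $\eta=((\eta_p)_{2\le p\le m},(\eta_i)_i)$, and put $\eta_1:=0$. The following are linear coordinates for $\Gamma$:

$$Q_{pq}=\operatorname{Var}(\eta_p-\eta_q),\qquad R_{iq}=\operatorname{Cov}(\eta_i,\eta_q-\eta_p)\quad(q\neq p),\qquad U_{ij}=\operatorname{Cov}(\eta_i,\eta_j).$$

For $X>0$ put $\omega_{pq}:=\pi^{-1}\sqrt{Q_{pq}/X}$. Let $b(X,\Gamma)$ be the symmetric matrix with coordinates

$$b^Q_{pq}=-\tfrac23\omega_{pq}Q_{pq},\qquad b^R_{iq}=-\omega_{pq}R_{iq},\qquad b^U_{ij}=-\omega_{pq}\Big(U_{ij}-\frac{R_{iq}R_{jp}}{Q_{pq}}\Big). \tag{2}$$

We set $b^U_{ij}=0$ if $Q_{pq}=0$, in particular if $p=q$. Let $\Pi$ have entries $\Pi_{ij}=\delta_{rr'}$ in the $U$ block and zeros elsewhere. With $\nu_t:=X_t+v(t)$, consider the following system for $t>0$:

$$\begin{aligned}
dX&=X(dB^0+2\,dB^1),\qquad X_0=1,\\
d\Gamma&=\Gamma\,dB^0+\Gamma^{1/2}(dB+dB^\top)\Gamma^{1/2}+\big(b(X,\Gamma)-2\Gamma+\nu_t\Pi\big)dt,\\
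dc&=(2U/X)^{1/2}dB',\qquad c_0=0\in\mathbb R^{m^2}.
\end{aligned}\tag{3}$$

The processes $B^0$, $B^1$ and all entries of $B$ and $B'$ are independent standard Brownian motions. In place of an initial value for $\Gamma$, we require that almost surely, as $t\downarrow0$,

$$t\,\omega_{pq}\to3\quad(p\ne q),\qquad \sqrt t\,R_{iq}\to0,\qquad U_{ij}/t\to\nu_0\,\delta_{rr'}\big(\tfrac14+\tfrac34\delta_{pq}\big). \tag{4}$$

Lemma A.6 shows that (3)–(4) has a weak solution with $\Gamma_t$ positive definite, and that this solution is unique in law. We define

$$V_t:=U_t+X_tc_tc_t^\top.$$

## 3. Distribution of the NTK

### 3.1. Infinite-depth-and-width limit

**Theorem 3.1 (Limit law of the NTK).** *Assume (1).*

1. *Let $\gamma>-\infty$, which includes the **chaotic phase** and the **EOC**. Then $\Theta/\mu_M$ converges in distribution, with all joint moments, to a random matrix $K$. Its law is determined by*

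$$\mathbb E\exp\big(-\operatorname{tr}(Y^\top KY)\big)=\mathbb E\exp\Big(-\frac{\operatorname{vec}(Y)^\top V_\lambda\operatorname{vec}(Y)}{Z(\lambda)}\Big),\qquad Y\in\mathbb R^{m\times m}. \tag{5}$$

   *The matrix $K$ is almost surely positive definite.*

2. *Let $\gamma=-\infty$, with either $\alpha_0>0$ or $a<1$ fixed. This includes the **ordered phase**. Then $\Theta/\mu_M$ converges to the all-ones matrix $\mathbf 1\mathbf 1^\top$ in $L^k$ for every finite $k$.*

The limit law does not involve the angles between the inputs. In case 1, the condition number of $\Theta$ converges in distribution to a finite random variable. In case 2, it diverges in probability if $m\ge2$.

For a single input, the system (3) can be solved.

**Theorem 3.2 (Law and dispersion of a diagonal element).** *Assume (1) and $\gamma>-\infty$. Take independent standard Brownian motions $B^0,B^1,B^2$ and an independent $g\sim\mathcal N(0,1)$. Put*

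$$X_t=e^{B^0_t+2B^1_t-5t/2},\qquad \tilde X_t=e^{B^0_t+2B^2_t-9t/2},\qquad U_t=\tilde X_t\int_0^t\frac{X_s+v(s)}{\tilde X_s}\,ds.$$

*Then $\mathbb E K_{pp}=1$ and*

$$K_{pp}\overset d=\frac1{Z(\lambda)}\Big(U_\lambda+2g^2X_\lambda\int_0^\lambda\frac{U_t}{X_t}\,dt\Big). \tag{6}$$

*With $G(t):=\frac13(e^{5t}+2e^{-t})$, the dispersion $\mathbb E[\Theta^2(x,x)]/\mathbb E^2[\Theta(x,x)]$ converges to*

$$\mathcal D=\frac2{Z(\lambda)^2}\int_0^\lambda e^{5(\lambda-t)}\Big[\int_0^tG(t-s)\big(e^{5s}+v(s)\big)ds+v(t)Z(t)\Big]dt. \tag{7}$$

*In the **chaotic phase**, this equals*

$$\mathcal D_{\rm ch}=e^{5\lambda}\Big(\frac13+\frac2{9\lambda}-\frac{1-e^{-6\lambda}}{27\lambda^2}\Big). \tag{8}$$

*At the **EOC**, it equals*

$$\frac1{(1+\alpha_0)^2}\Big\{\mathcal D_{\rm ch}+\frac{2\alpha_0}{\lambda^2}\Big[\frac{\lambda e^{5\lambda}}{15}+\frac{3(e^{5\lambda}-1)}{25}-\frac{e^{5\lambda}-e^{-\lambda}}9+(1+\alpha_0)\frac{e^{5\lambda}-1-5\lambda}{25}\Big]\Big\}. \tag{9}$$

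**Remark 1.** The chaotic and EOC expressions of Seleznova & Kutyniok (2022) are what (7) gives when $G(t)$ is replaced by $e^t$. Strict convexity gives $G(t)>e^t$ for $t>0$, so those expressions are too small for every $\lambda>0$. They are correct to first order in $\lambda$, and the qualitative distinction they draw between the phases stands. For large $\lambda$, however, the chaotic dispersion is asymptotic to $e^{5\lambda}/3$ rather than $e^{5\lambda}/(2\lambda)$. Appendix B discusses the discrepancy.

### 3.2. Finite depth and width effects

The correction can be verified without any diffusion limit.

**Theorem 3.3 (Exact second moment).** *For arbitrary widths, any $a>0$ and $\|x\|=1$,*

$$\mathbb E[\Theta_W^2(x,x)]=a^{2(L-1)}\prod_{k=1}^{L-1}\Big(1+\frac5{n_k}\Big)\sum_{\ell,\ell'=1}^L\frac{n_{\ell-1}n_{\ell'-1}}{n_0^2}\Bigg(\frac13+\frac23\prod_{k=\min(\ell,\ell')}^{\max(\ell,\ell')-1}\frac{n_k-1}{n_k+5}\Bigg). \tag{10}$$

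The last bracket never falls below $1/3$, however far apart the two layers are. At constant width, dividing (10) by $\mathbb E^2[\Theta_W(x,x)]$ gives a Riemann sum that converges to (8).

### 3.3. Non-diagonal elements of the NTK

In a deep network, the activation vectors of different inputs become almost parallel. One might therefore expect the NTK to be a fixed matrix times a random scalar, which a choice of learning rate could absorb. This is not the case.

**Theorem 3.4 (Shape of the limit).** *Fix $m\ge2$, $\alpha_0$ and $\gamma>-\infty$. As $\lambda\downarrow0$, the matrix $K$ converges in probability to $\frac14\mathbf 1\mathbf 1^\top+\frac34I$, and*

$$\mathbb E(K_{11}-K_{22})^2=\tfrac{16}9\lambda+o(\lambda).$$

The first statement recovers the known ratio $1/4$. If $K$ were a random multiple of a fixed matrix, then $\mathbb EK_{11}=\mathbb EK_{22}=1$ would force $K_{11}=K_{22}$. The second statement excludes this for small $\lambda>0$.

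### 3.4. Proof ideas

The usual formula for the NTK involves a forward and a backward pass that share their weights. We avoid the backward pass by differentiating the network along $m$ independent Gaussian directions in parameter space. Such derivatives are familiar from forward-mode gradient estimation (Baydin et al., 2022).

Given the weights, the derivatives of the output are Gaussian with covariance $\Theta$. Given the hidden layers instead, they are Gaussian with a covariance that is part of a Markov chain of fixed dimension. Comparing the two descriptions gives the Laplace transform of $\Theta$ exactly (Lemma A.1).

The idea of passing from a covariance chain to an SDE comes from Li et al. (2022). We magnify the differences between inputs by $M$, as Li & Nica (2024) do for one angle. On this scale, about $\omega_{pq}$ neurons per layer are active for exactly one of $x_p$ and $x_q$, and these neurons produce the drift (2). The drift is singular at $t=0$. We show that the singular part is contracting, which gives uniqueness and explains why the input angles are forgotten.

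## 4. Conclusions and future work

We have determined the limit law of the ReLU NTK at initialization when depth and width are proportional. The diagonal law is explicit, while the joint law is given through an SDE. Our proofs require Gaussian weights, zero initial biases and a fixed number of inputs. Natural next steps are to relax these assumptions and to describe the evolution of $K$ during training.

## Appendix A. Proofs

We write $\|\cdot\|_k$ for the $L^k$ norm and fix an arbitrary $T>\lambda$. Constants $C$ do not depend on $M$. Put

$$w_\ell:=\frac{n_{\ell-1}}{M^2},\qquad v_\ell:=\frac{n_0a^{1-\ell}}{M^2},\qquad Z_M:=\sum_{\ell=1}^L(w_\ell+v_\ell)=\frac{n_0\,\mu_M}{a^{L-1}M^2}.$$

If $\gamma>-\infty$, then $w_\ell+v_\ell\le C/M$ for $\ell\le TM$, and $Z_M\to Z(\lambda)$. Moreover, for each $\varepsilon>0$, we have $Mv_\ell-v(\ell/M)\to0$ uniformly for $\varepsilon M\le\ell\le TM$.

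For a symmetric matrix $S$ and arbitrary indices, define

$$\mathcal A(S)_{ef,gh}:=S_{ef}S_{gh}+2S_{eg}S_{fh}+2S_{eh}S_{fg}.$$

Let $\xi\sim\mathcal N(0,S)$, and let $z$ be a coordinate of $\xi$ with positive variance. The symmetry $\xi\mapsto-\xi$ and Wick's formula give

$$\mathbb E[2\cdot1_{z>0}\,\xi\xi^\top]=S,\qquad \operatorname{Cov}(2\cdot1_{z>0}\,\xi\xi^\top)=\mathcal A(S). \tag{11}$$

### A.1. A forward chain for the NTK

For a vector $\xi=((z_p)_p,(u_i)_i)$ set

$$F(\xi):=\big((\phi(z_p))_p,\ (1_{z_p>0}\,u_{(p,r)})_{p,r}\big).$$

Let $\hat\Sigma^1$ have $z$ block $(\langle x_p,x_q\rangle)_{p,q}$ and zeros elsewhere. The matrix $\Sigma^\ell$ agrees with $\hat\Sigma^\ell$ outside its $u$ block, which we call $V^\ell$. The recursion is

$$V^\ell_{ij}=\hat\Sigma^\ell_{ij}+\delta_{rr'}\big(w_\ell\hat\Sigma^\ell_{pq}+v_\ell\big),\qquad \hat\Sigma^{\ell+1}=\frac2{n_\ell}\sum_{k=1}^{n_\ell}F(\xi_k)F(\xi_k)^\top, \tag{12}$$

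where the $\xi_k$ are independent $\mathcal N(0,\Sigma^\ell)$ vectors given the past. Since $\Sigma^L$ does not involve $n_L$, we may continue the chain up to $\ell=TM$ with width $M$.

**Lemma A.1 (Forward representation).** *For arbitrary widths and every $Y\in\mathbb R^{m\times m}$,*

$$\mathbb E\exp\big(-\operatorname{tr}(Y^\top\Theta Y)/\mu_M\big)=\mathbb E\exp\big(-\operatorname{vec}(Y)^\top V^L\operatorname{vec}(Y)/Z_M\big).$$

*In particular, $\Theta_{pp}/\mu_M\overset d=V^L_{ii}/Z_M$. If some blocks $\mathbf W^\ell$ or $\mathbf b^\ell$ are omitted from the gradient, the same holds with the corresponding $w_\ell$ or $v_\ell$ set to zero in (12).*

*Proof.* For each $r\le m$, take new independent arrays $\dot{\mathbf W}^{\ell,r}$ and $\dot{\mathbf b}^{\ell,r}$ with standard Gaussian entries, and with zeros in omitted blocks. The derivatives in these directions satisfy

$$\dot{\mathbf h}^\ell_{p,r}=\mathbf W^\ell\dot{\mathbf x}^{\ell-1}_{p,r}+\dot{\mathbf W}^{\ell,r}\mathbf x_p^{\ell-1}+\dot{\mathbf b}^{\ell,r},\qquad \dot{\mathbf x}^\ell_{p,r}=\phi'(\mathbf h_p^\ell)\odot\dot{\mathbf h}^\ell_{p,r},\qquad\dot{\mathbf x}^0_{p,r}=0.$$

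Normalize by

$$z_p^\ell=\Big(\frac{n_0}{2a^\ell}\Big)^{1/2}\mathbf h_p^\ell,\qquad u^\ell_{(p,r)}=\Big(\frac{n_0}{a^{\ell-1}M^2}\Big)^{1/2}\dot{\mathbf h}^\ell_{p,r}.$$

Given all variables of the earlier layers, the vectors $(z^\ell,u^\ell)$ at different neurons are i.i.d. centered Gaussian. The matrix $\mathbf W^\ell$ contributes $\hat\Sigma^\ell$ to their covariance. The new arrays contribute

$$\delta_{rr'}\frac{n_0}{a^{\ell-1}M^2}\big(\langle\mathbf x_p^{\ell-1},\mathbf x_q^{\ell-1}\rangle+1\big)=\delta_{rr'}\big(w_\ell\hat\Sigma^\ell_{pq}+v_\ell\big).$$

So the covariances follow (12).

Now consider the $m\times m$ matrix $J=u^L/\sqrt{Z_M}$. Given the earlier layers, $\operatorname{vec}J\sim\mathcal N(0,V^L/Z_M)$. Given the network weights instead, the columns of $J$ are independent $\mathcal N(0,\Theta/\mu_M)$ vectors. Computing the characteristic function of $J$ at $\sqrt2\,Y$ in both ways proves the identity. Matrices $Y$ with a single nonzero entry give the equality in law. ∎

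**Lemma A.2 (Moment bounds).** *For $\ell\le TM$ and integers $k\ge1$,*

$$\|\Sigma^\ell_{pp}\|_k\le C_k,\qquad \|V^\ell_{ii}\|_k\le C_k\sum_{\ell'\le\ell}(w_{\ell'}+v_{\ell'}).$$

*Consequently, all moments of the entries of $\Theta/\mu_M$ are bounded in $M$.*

*Proof.* Let $\xi_e$ be $z_p$ or $u_{(p,r)}$. If $\Sigma^\ell_{pp}>0$, symmetry shows that $1_{z_p>0}\xi_e^2$ has the conditional law of $\Sigma^\ell_{ee}\phi(g)^2$ with $g\sim\mathcal N(0,1)$. Otherwise it vanishes. Hence

$$\|\hat\Sigma^{\ell+1}_{ee}\|_k\le\|\Sigma^\ell_{ee}\|_k\,\Big\|\frac2M\sum_{n=1}^M\phi(g_n)^2\Big\|_k\le(1+C_k/M)\|\Sigma^\ell_{ee}\|_k.$$

For the last step, expand the $k$-th power. Terms with distinct indices contribute at most $1$, and the others contribute $O(1/M)$. Iterating with Minkowski's inequality proves both bounds. The final claim follows from Lemma A.1 and $\Theta_{pq}^2\le\Theta_{pp}\Theta_{qq}$. ∎

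**Lemma A.3 (Angles and norms).** *Fix $p\ne q$ and let $\rho_\ell^2:=2-2\Sigma^\ell_{pq}(\Sigma^\ell_{pp}\Sigma^\ell_{qq})^{-1/2}$. With probability tending to one, $\rho_\ell$ is defined and positive for all $\ell\le TM$. There is a nondecreasing random sequence $\Lambda_\ell\geq 0$ with $\mathbb E\Lambda_\ell^2\le C\ell/M$ such that, for every $\varepsilon>0$,*

$$\max_{\varepsilon M\le\ell\le TM}\Big(\Big|\log\frac{\ell\rho_\ell}{3\pi}\Big|-\Lambda_\ell\Big)_+\to0,\qquad \max_{\ell\le TM}\Big|\log\frac{\Sigma^\ell_{pp}}{\Sigma^\ell_{qq}}\Big|\to0$$

*in probability.*

*Proof.* Condition on $\rho_\ell=\rho=2\sin(\theta/2)$. Let $(g_n,\tilde g_n)_{n\le M}$ be independent pairs of standard Gaussians with correlation $\cos\theta$. Up to the previous norms, the new activation vectors are $y=\sqrt{2/M}\,(\phi(g_n))_n$ and $\tilde y=\sqrt{2/M}\,(\phi(\tilde g_n))_n$.

The identity $2\pi\,\mathbb E[\phi(g)\phi(\tilde g)]=\sin\theta+(\pi-\theta)\cos\theta$ of Cho & Saul (2009) gives

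$$\chi(\rho):=\frac{\mathbb E\|y-\tilde y\|^2}{\rho^2}=1-\frac{2(\sin\theta-\theta\cos\theta)}{\pi\rho^2}=1-\frac{2\rho}{3\pi}+O(\rho^3).$$

We have $0<\chi<1$ on $(0,2]$. Thus $\tau(\rho):=(\chi(\rho)^{-1/2}-1)/\rho$ extends to a continuous positive function on $[0,2]$, with $\tau(0)=1/(3\pi)$.

Put

$$A_1=\|y\|^2-1,\quad A_2=\|\tilde y\|^2-1,\quad A_3=\frac{\|y-\tilde y\|^2}{\rho^2}-\chi(\rho),\quad A_4=\frac{A_1-A_2}\rho.$$

Each is an average of $M$ centered i.i.d. variables. Their moments are bounded uniformly in $\rho$, because $|\phi(g)-\phi(\tilde g)|\le|g-\tilde g|$ and $(g-\tilde g)/\rho$ is standard Gaussian. Direct algebra gives

$$\frac{\rho_{\ell+1}^2}{\rho^2}=\frac{\chi(\rho)+A_3-A_4^2\big/\big(\sqrt{1+A_1}+\sqrt{1+A_2}\big)^2}{\sqrt{(1+A_1)(1+A_2)}}.$$

Call the step *good* if all $|A_n|$ are below a sufficiently small absolute constant. By fourth moments, a step is bad with probability $O(M^{-2})$. So all steps are good with probability $1-O(1/M)$.

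On a good step,

$$\rho_{\ell+1}^{-1}=\big(\rho_\ell^{-1}+\tau(\rho_\ell)\big)e^{\zeta_\ell},$$

where $\zeta_\ell$ is a smooth function of $A=(A_1,\dots,A_4)$ that vanishes at $A=0$ and has derivatives bounded uniformly in $\rho$. Set $\zeta_\ell=0$ from the first bad step onward. Taylor's formula, together with $|\mathbb E[A;\text{good}]|=|\mathbb E[A;\text{bad}]|\le C/M$, shows that the conditional mean and second moment of $\zeta_\ell$ are $O(1/M)$. By Doob's inequality,

$$\Lambda_\ell:=2\max_{k\le\ell}\Big|\sum_{n<k}\zeta_n\Big|$$

satisfies $\mathbb E\Lambda_\ell^2\le C\ell/M$.

Solving the recursion gives, up to the first bad step,

$$e^{-\Lambda_\ell}\le\rho_\ell\Big(\rho_1^{-1}+\sum_{k<\ell}\tau(\rho_k)\Big)\le e^{\Lambda_\ell}.$$

Since $\tau$ is bounded below, $\rho_\ell\le Ce^{\Lambda_\ell}/\ell$. Hence $M^{-1}\sum_{k\le TM}|\tau(\rho_k)-\tau(0)|\to0$ in probability. Also $\rho_1^{-1}=o(M)$ by (1). This proves the first limit.

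The increment of $\log(\Sigma_{pp}/\Sigma_{qq})$ is $\log(1+A_1)-\log(1+A_2)$. Set it to zero from the first bad step onward. It is then centered, by the symmetry $g\leftrightarrow\tilde g$, and bounded by $C\rho_\ell|A_4|$. The resulting martingale has variance at most

$$\frac CM\sum_{\ell\le TM}\mathbb E\min\big(4,\,Ce^{2\Lambda_\ell}/\ell^2\big)\to0.$$

Doob's inequality proves the second limit. ∎

### A.2. The diffusion limit

For $\xi=(z,(y_p)_{p\ge2},(u_i)_i)$, with $y_1:=0$, define

$$F^M(\xi):=\Big(\phi(z),\ \big(M[\phi(z+y_p/M)-\phi(z)]\big)_{p\ge2},\ \big(1_{z+y_p/M>0}\,u_{(p,r)}\big)_{p,r}\Big).$$

Give $z$ the index $0$, and let $\mathcal S$ be the set of covariance matrices $S$ with $X:=S_{00}>0$. For $\xi\sim\mathcal N(0,S)$ we can write $\xi=(z,\eta+cz)$, where $c$ is deterministic and $\eta$ is independent of $z$. The covariance $\Gamma$ of $\eta$ is the Schur complement of $S_{00}$ in $S$.

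**Lemma A.4 (One layer).** *Uniformly on compact subsets of $\mathcal S$,*

$$M\big(\mathbb E[2F^MF^{M\top}]-S\big)\to\begin{pmatrix}0&0\\0&b(X,\Gamma)\end{pmatrix},\qquad \operatorname{Cov}(2F^MF^{M\top})\to\mathcal A(S).$$

*The function $b$ is continuous. If $\Gamma$ is positive definite, then*

$$\operatorname{tr}\big(\Gamma^{-1}b(X,\Gamma)\big)\ge-2(m+1)\sum_{p\ge2}\omega_{1p}. \tag{13}$$

*Proof.* **Part 1. Convergence.** Each coordinate satisfies $|F^M_e|\le|\xi_e|$. Also $F^M=1_{z>0}\xi$ unless $M|z|\le\max_p|y_p|$. For $M\ge2\|c\|$, this exceptional event implies $M|z|\le2\|\eta\|$, so it has probability $O(1/M)$. The covariance limit now follows from (11).

For the mean, subtract $2\cdot 1_{z>0}\xi\xi^\top$ and substitute $z=s/M$ in the integral over $z$. The difference is bounded by $C\|\eta\|^21_{|s|\le2\|\eta\|}$. The coordinate $F^M_0$ tends to zero. The other coordinates tend almost everywhere to

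$$H_p(s)=\phi(s+\eta_p)-\phi(s),\qquad H_{(p,r)}(s)=1_{s+\eta_p>0}\,\eta_{(p,r)}.$$

Write $\eta=\Gamma^{1/2}g$ with $g$ standard Gaussian. Dominated convergence then applies along any convergent sequence in $\mathcal S$. This gives locally uniform convergence to the continuous limit

$$\sqrt{\frac2{\pi X}}\ \mathbb E\int_{\mathbb R}\big(H(s)H(s)^\top-1_{s>0}\,\eta\eta^\top\big)ds. \tag{14}$$

**Part 2. Identification with (2).** Put $D=\eta_q-\eta_p$ and $Q=Q_{pq}$. In the coordinates $Q_{pq}$, $R_{iq}$ and $U_{ij}$, the integral over $s$ equals, respectively,

$$\tfrac12D^2(\eta_p+\eta_q)-\tfrac16|D|^3,\qquad \eta_i\big(D\eta_p+\tfrac12\phi(-D)^2\big),\qquad \tfrac12\eta_i\eta_j(\eta_p+\eta_q-|D|).$$

The odd polynomials have mean zero. The other terms vanish if $Q=0$. If $Q>0$, regression on $D$ gives

$$\mathbb E|D|^3=2\sqrt{\tfrac2\pi}\,Q^{3/2},\qquad \mathbb E[\eta_i\phi(-D)^2]=-\sqrt{\tfrac{2Q}\pi}\,R_{iq},\qquad \mathbb E[\eta_i\eta_j|D|]=\sqrt{\tfrac{2Q}\pi}\Big(U_{ij}-\frac{R_{iq}R_{jp}}Q\Big).$$

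So (14) equals $b(X,\Gamma)$.

**Part 3. The inequality.** Write $H=1_{s>0}\eta+\Delta$ and discard the positive semidefinite term $\Delta\Delta^\top$ in (14). This yields

$$b\succeq\sqrt{2/(\pi X)}\ \mathbb E[\eta\psi^\top+\psi\eta^\top],\qquad \psi:=\int_0^\infty\Delta(s)\,ds.$$

Here $\psi_p=\frac12\phi(-\eta_p)^2$ and $\psi_{(p,r)}=-\eta_{(p,r)}\phi(-\eta_p)$. Gaussian integration by parts gives

$$\mathbb E[\eta^\top\Gamma^{-1}\psi]=\mathbb E\operatorname{div}\psi=-(m+1)\sum_{p\ge2}\sqrt{Q_{1p}/(2\pi)},$$

which proves (13). ∎

We use the following standard diffusion approximation (Ethier & Kurtz, 1986, Section 7.4). Consider adapted sequences with time step $1/M$ that stay in a compact subset of the state space with probability arbitrarily close to one, for large $M$. Suppose that, uniformly on compact sets, their increments have:

- conditional mean $M^{-1}(\beta(t,S)+o(1))$;
- conditional covariance $M^{-1}(\mathcal A(S)+o(1))$;
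- conditional fourth moment $O(M^{-2})$.

If $\beta$ and $\mathcal A$ are continuous, then the processes are tight, and every limit is a continuous semimartingale with drift $\beta$ and covariation density $\mathcal A$. No uniqueness is needed for this. After stopping outside a compact set, tightness follows from Kolmogorov's criterion and the martingale identities from Taylor's formula.

For the rest of this subsection, let $\gamma>-\infty$. For $(z,u)\sim\mathcal N(0,\Sigma^\ell)$, put $X^\ell=\operatorname{Var}z_1$ and $c_i^\ell=\operatorname{Cov}(u_i,z_1)/X^\ell$. Let $\Gamma^\ell$ be the conditional covariance of $(Mz_2,\dots,Mz_m,u)$ given $z_1$. Then $V^\ell=U^\ell+X^\ell c^\ell c^{\ell\top}$.

**Lemma A.5 (Limit points).** *The processes $(X,\Gamma,c)^{\lfloor tM\rfloor}$ are tight on every interval $[\varepsilon,T]$. Every limit point on $(0,T]$ is continuous and has the drift and covariation prescribed by (3). Moreover:*

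1. *Almost surely, $X_t\to1$ and $t\omega_{pq}\to3$ for $p\neq q$ as $t\downarrow0$.*
2. *For all $k$, $\|V_{ii}(t)\|_k\le C_kt$.*
3. *The matrix $\begin{pmatrix}X&Xc^\top\\Xc&V\end{pmatrix}$ has covariation density $\mathcal A$. Its first row has no drift, and $V_{ij}$ has drift $b^U_{ij}+\nu_t\delta_{rr'}$.*

*Proof.* The sequence $X^\ell$ is a nonnegative martingale started at $1$, and its increments have conditional variance $5(X^\ell)^2/M$. By the approximation above, it converges on $[0,T]$ to a geometric Brownian motion. In particular, its minimum is bounded away from zero in probability.

Let $\ell_0=\lfloor\varepsilon M\rfloor$ and $\kappa_p=(\Sigma^{\ell_0}_{pp}/\Sigma^{\ell_0}_{11})^{1/2}$. By Lemma A.3, we may restrict to an event, determined at layer $\ell_0$ and of probability tending to one, on which $\kappa_p=1+o(1)$. For $\ell\ge\ell_0$, let $S^\ell$ be the covariance of

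$$z=z_1,\qquad y_p=M(z_p/\kappa_p-z_1),\qquad u.$$

Its Schur complement differs from $\Gamma^\ell$ only by the factors $\kappa_p$. By homogeneity of $\phi$, the matrices $S^\ell$ follow (12) with $F^M$ in place of $F$. In the added term we have $\hat\Sigma_{pq}=\kappa_p\kappa_q(\hat S_{00}+O(\|\hat S\|/M))$.

We next check that $S^\ell$ stays in compact subsets of $\mathcal S$. Initially $\operatorname{Var}y_p=M^2X^{\ell_0}\rho_{\ell_0}^2$, with $\rho$ taken for the pair $(1,p)$, and this is tight by Lemma A.3. Each coordinate satisfies $F_e^M(\xi)^2+F_e^M(-\xi)^2\le\xi_e^2$, so $2\,\mathbb E(F^M_e)^2\le S_{ee}$. Thus the diagonal entries of $S^\ell$ are nonnegative supermartingales, apart from the added terms in (12). Those terms are nonnegative and have bounded total mean. The maximal inequality shows that $\max_\ell\|S^\ell\|$ is tight.

The increments have fourth moments $O(M^{-2})$ on compact sets, since $\hat S^{\ell+1}$ is an i.i.d. average and $|F_e^M|\le|\xi_e|$. Lemma A.4 and the diffusion approximation now give tightness. Every limit $S$ has covariation density $\mathcal A(S)$, no drift in row $0$, and drift $b+\nu_t\Pi$ elsewhere. This includes statement 3.

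We pass to $(X,\Gamma,c)$ by Itô's formula. Subtracting constant multiples of $z$ from the other coordinates preserves $X$, $\Gamma$, the drift and the form of $\mathcal A$, and it shifts $c$ by a constant. So the coefficients can be computed at a point where $S_{0e}=0$ for all $e\ne0$. At such a point,

$$d\langle S_{0e},S_{0f}\rangle=2X\Gamma_{ef}\,dt,$$

and the entries $S_{0e}$ have zero covariation with all the remaining entries. Therefore $\Gamma_{ef}=S_{ef}-S_{0e}S_{0f}/X$ acquires the extra drift $-2\Gamma_{ef}$. The vector $(c_i)$ has no drift, has covariation density $2U/X$, and is orthogonal to $X$ and $\Gamma$. The other covariation densities are $5X^2$ for $X$, $X\Gamma$ between $X$ and $\Gamma$, and $\mathcal A(\Gamma)$ for $\Gamma$. These are the coefficients of (3).

Statement 2 follows from Lemma A.2 and Fatou's lemma.

For statement 1, normalize $z+y_p/M$ to unit variance. On compact subsets of $\mathcal S$, the result is $(z+\eta_p/M)/\sqrt X+O(M^{-2})$ in $L^2$. Hence $M\rho_\ell=\pi\omega_{pq}+o(1)$. Lemma A.3 therefore gives, for the limit and any $\theta>0$,

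$$\mathbb P\Big(\sup_{\varepsilon\le t\le\delta}|\log(t\omega_{pq}/3)|>\theta\Big)\le C\delta/\theta^2.$$

Let $\varepsilon\downarrow0$ and then $\delta\downarrow0$. The supremum is monotone in $\delta$, so the convergence is almost sure. ∎

**Lemma A.6 (Entrance and uniqueness).** *Every limit point in Lemma A.5 is a weak solution of (3)–(4) with $\Gamma_t$ positive definite for $t>0$. Such a solution is unique in law. Consequently, $V^L\to V_\lambda$ in distribution.*

*Proof.* Put $\bar\Gamma_t=D_t\Gamma_tD_t$ with $D_t=\operatorname{diag}(tI_{m-1},t^{-1/2}I_{m^2})$. Its coordinates are $\bar Q=t^2Q$, $\bar R=\sqrt t\,R$ and $\bar U=U/t$. Write $\bar\omega=t\omega=\pi^{-1}\sqrt{\bar Q/X}$. The process $\bar\Gamma$ has covariation density $\mathcal A(\bar\Gamma)$ and drift $t^{-1}\Phi-2\bar\Gamma$, where

$$\begin{aligned}
\Phi^Q_{pq}&=(2-\tfrac23\bar\omega_{pq})\bar Q_{pq},\qquad \Phi^R_{iq}=(\tfrac12-\bar\omega_{pq})\bar R_{iq},\\
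\Phi^U_{ij}&=\nu_t\delta_{rr'}-(1+\bar\omega_{pq})\bar U_{ij}+\bar\omega_{pq}\bar R_{iq}\bar R_{jp}/\bar Q_{pq}.
\end{aligned}\tag{15}$$

The terms containing $\bar\omega_{pq}$ are absent if $p=q$.

**Part 1. Entrance.** By Lemma A.5, $\bar Q_{pq}\to9\pi^2$ and $\sup_t\mathbb E\bar U_{ii}(t)^2<\infty$. Positive semidefiniteness, Fubini's theorem and Fatou's lemma give, almost surely,

$$\int_0^T\|\bar\Gamma_t\|^2dt<\infty,\qquad \liminf_{t\downarrow0}\|\bar\Gamma_t\|<\infty.$$

So the martingale parts of $\bar\Gamma$ and $c$ have finite quadratic variation near zero. They extend to continuous local martingales on $[0,T]$, as one sees by stopping when this variation reaches a fixed level and applying Doob's inequality. Also $c_0=0$, because $Xc_i^2\le V_{ii}$. The representation of local martingales as Brownian integrals (Ikeda & Watanabe, 1989, Section II.7) now gives (3) on an enlarged probability space.

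We need one elementary fact. Suppose that

$$dy=t^{-1}(h_t-k_ty)\,dt+dN,$$

where $N$ is continuous with $N_0=0$. Suppose also that $h_t\to h$, $k_t\to k>0$ and $\liminf|y_t|<\infty$ as $t\downarrow0$. Apply variation of constants to $y-N$, starting from times that tend to zero and along which $y$ is bounded. This gives

$$y_t-N_t=\int_0^t\exp\Big(-\int_s^tk_u\frac{du}u\Big)(h_s-k_sN_s)\frac{ds}s\ \longrightarrow\ \frac hk.$$

Apply this first to $\bar R$, with $k=5/2$ and $h=0$. Then apply it to $\bar U_{ij}$, with $h=\nu_0\delta_{rr'}$, and with $k=1$ if $p=q$ and $k=4$ otherwise. This proves (4).

**Part 2. Positivity.** Condition (4) says that $\bar\Gamma_t$ tends to a fixed block-diagonal matrix $\Gamma^*$. Its first block is $\frac{9\pi^2}2(I+\mathbf 1\mathbf 1^\top)$, and its second consists of $m$ copies of $\nu_0(\frac14\mathbf 1\mathbf 1^\top+\frac34I)$. So $\Gamma^*$ is positive definite, and hence so is $\Gamma_t$ for small $t$.

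While $\Gamma$ is positive definite, the martingale part of $\log\det\Gamma$ is $(m-1+m^2)B^0+2\operatorname{tr}B$. Its drift is a constant plus $\operatorname{tr}(\Gamma^{-1}(b+\nu_t\Pi))$. By (13) and $\Pi\succeq0$, this drift is pathwise bounded below on compact subintervals of $(0,T]$. Hence $\det\Gamma$ cannot reach zero.

**Part 3. Uniqueness.** Take any positive definite solution of (3)–(4). We have $D_t\Gamma^{1/2}=\bar\Gamma^{1/2}O_t$ with $O_t$ adapted and orthogonal. So $d\bar B=O_t\,dB\,O_t^\top$ defines a matrix Brownian motion independent of $B^0,B^1,B'$, and

$$d\bar\Gamma=\bar\Gamma\,dB^0+\bar\Gamma^{1/2}(d\bar B+d\bar B^\top)\bar\Gamma^{1/2}+(t^{-1}\Phi-2\bar\Gamma)\,dt,\qquad\bar\Gamma_{0+}=\Gamma^*.$$

At $(X,\bar\Gamma)=(1,\Gamma^*)$, the Jacobian of (15) with respect to $(\bar Q,\bar R,\bar U)$ is triangular, with diagonal entries in $\{-1,-5/2,-4\}$. It is therefore strictly dissipative for some inner product $\langle\cdot,\cdot\rangle_*$. By continuity,

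$$\big\langle\bar\Gamma-\bar\Gamma',\ \Phi(t,X,\bar\Gamma)-\Phi(t,X,\bar\Gamma')\big\rangle_*\le0$$

for $X$ near $1$ and for $\bar\Gamma,\bar\Gamma'$ in a small ball around $\Gamma^*$. The other coefficients are Lipschitz on this ball.

Take two solutions driven by the same Brownian motions, so that they share $X$. Let $\Delta$ be their difference, stopped when $X$ or either solution first leaves these neighborhoods. This stopping time is almost surely positive. Itô's formula and Gronwall's inequality give

$$\mathbb E\|\Delta_t\|_*^2\le e^{Ct}\,\mathbb E\|\Delta_\varepsilon\|_*^2,\qquad 0<\varepsilon\le t,$$

with $C$ independent of $\varepsilon$. The right side tends to zero with $\varepsilon$, by bounded convergence. So the solutions agree up to the stopping time. They agree afterwards because the coefficients are locally Lipschitz for $t>0$ on the positive definite cone. The process $c$ is then determined by its stochastic integral.

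Pathwise uniqueness implies uniqueness in law by the Yamada–Watanabe coupling (Ikeda & Watanabe, 1989, Section IV.1). That coupling preserves the law of each solution together with its noise, so it preserves (4) and the equations on each $[\varepsilon,T]$. All limit points thus have the same law. Since they are continuous at $\lambda$, the last claim follows. ∎

### A.3. Proofs of the theorems

*Proof of Theorem 3.1.* **Case 1: $\gamma>-\infty$.** By Lemma A.2, the matrices $\Theta/\mu_M$ are tight. By Lemmas A.1 and A.6, every limit $K$ satisfies (5). Since $YY^\top$ ranges over all positive semidefinite matrices, (5) fixes the Laplace transform of $K$, and hence its law. Lemma A.2 also gives convergence of all moments.

Let $J=K^{1/2}\mathcal G$, where $\mathcal G$ is an independent $m\times m$ standard Gaussian matrix. By (5),

$$\operatorname{vec}J\overset d=\big(V_\lambda/Z(\lambda)\big)^{1/2}g, \tag{16}$$

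where $g$ is an independent standard Gaussian vector. Since $V_\lambda\succeq U_\lambda\succ0$, this law has a density on $\mathbb R^{m^2}$. Thus $\det J\ne0$ almost surely, and so $\det K\ne0$ almost surely.

**Case 2: $\gamma=-\infty$.** We have

$$\frac1{Z_M}\sum_{\ell\le L}w_\ell\le2\Big(1+\frac M{n_0}\Big)a^{L/2-1}\to0,\qquad \frac1{Z_M}\sum_{\ell'\le\ell}v_{\ell'}\le a^{L-\ell}.$$

By Lemmas A.1 and A.2, all weights together with the biases of layers $\ell\le L/2$ contribute a positive semidefinite matrix with expected trace $o(\mu_M)$. We omit these parameters. Then $V^\ell=0$ for $\ell\le L/2$, and $\|V^\ell_{ii}\|_2\le Ca^{L-\ell}Z_M$. By (12),

$$\frac{V^L_{ij}}{Z_M}=\delta_{rr'}+o(1)+\frac1{Z_M}\sum_{L/2<\ell<L}\big(\hat\Sigma^{\ell+1}_{ij}-V^\ell_{ij}\big).$$

Each summand has conditional variance at most $12V^\ell_{ii}V^\ell_{jj}/M$. So the martingale part of the last term has variance at most $C/(M(1-a))$, which tends to zero.

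When $z_p$ and $z_q$ have positive variances, symmetry shows that the conditional mean of a summand is $-\mathbb E[1_{z_pz_q<0}\,u_iu_j]$. Let $\cos\theta_\ell$ be their correlation. The event $\{z_pz_q<0\}$ has probability $\theta_\ell/\pi$ and depends only on the direction of a standard planar Gaussian vector. Given that direction, the second moment of $u_i$ is at most $2V^\ell_{ii}$. Hence the conditional mean has absolute value at most $\frac2\pi\theta_\ell(V^\ell_{ii}V^\ell_{jj})^{1/2}$. By Lemma A.3, $\max_{L/2<\ell<L}M\theta_\ell$ is tight. So the conditional means contribute $O(1/(M(1-a)))$ in probability.

It follows that $V^L_{ij}/Z_M\to\delta_{rr'}$ in probability. Lemma A.1 gives $\Theta/\mu_M\to\mathbf 1\mathbf 1^\top$, and Lemma A.2 upgrades this to every $L^k$. ∎

*Proof of Theorem 3.2.* Take $m=1$. Then $\Gamma=U$ and $b=0$, so

$$dU=U(dB^0+2\,dB^2)+(\nu_t-2U)\,dt,\qquad U_0=0.$$

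Variation of constants gives the stated formula for $U$. Given $X$ and $U$, the variable $c_\lambda$ is centered Gaussian with variance $2\int_0^\lambda U_t/X_t\,dt$. By (5), $K_{pp}\overset d=V_\lambda/Z(\lambda)$. This proves (6).

For the moments we use statement 3 of Lemma A.5. The local martingales that arise are martingales by statement 2. We have $\mathbb EX_t=1$, $\mathbb EX_t^2=e^{5t}$ and $\mathbb EV_t=Z(t)$, so $\mathbb EK_{pp}=1$. Put $m_1=\mathbb E[XV]$, $m_2=\mathbb E[(Xc)^2]$ and $m_3=\mathbb E[V^2]$. These vanish at $t=0$, and Itô's formula gives

$$m_1'=m_1+4m_2+e^{5t}+v,\qquad m_2'=2m_1+3m_2,\qquad m_3'=5m_3+2m_1+2vZ.$$

The combinations $m_1+2m_2$ and $m_1-m_2$ solve scalar linear equations with rates $5$ and $-1$, and with the same forcing $e^{5t}+v$. Hence

$$m_1(t)=\int_0^tG(t-s)\big(e^{5s}+v(s)\big)ds.$$

Solving for $m_3$ gives (7). Taking $v=0$ and $v=\alpha_0$ and integrating gives (8) and (9). ∎

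*Proof of Theorem 3.3.* Use Lemma A.1 with $m=1$ and all $v_\ell=0$. Then $\Theta_W(x,x)\overset d=a^{L-1}M^2V^L/n_0$. If $X^\ell=0$, then $\Sigma^\ell=0$. So by (11), in all cases, $\hat\Sigma^{\ell+1}$ has conditional mean $\Sigma^\ell$ and conditional covariance exactly $\mathcal A(\Sigma^\ell)/n_\ell$. In particular,

$$\mathcal X_\ell:=\mathbb E(X^\ell)^2=\prod_{k=1}^{\ell-1}(1+5/n_k).$$

Define $m_1,m_2,m_3$ as above, now for the discrete matrices. The step from $\Sigma^\ell$ to $\hat\Sigma^{\ell+1}$ multiplies $m_1+2m_2$ and $m_3$ by $1+5/n_\ell$, and it multiplies $m_1-m_2$ by $1-1/n_\ell$. The step from $\hat\Sigma^\ell$ to $\Sigma^\ell$ adds $w_\ell\mathcal X_\ell$ to $m_1$ and leaves $m_2$ unchanged. So the value of $m_1$ for $\hat\Sigma^\ell$ is

$$\hat m_1^\ell=\mathcal X_\ell\sum_{\ell'<\ell}w_{\ell'}\Big(\frac13+\frac23\prod_{k=\ell'}^{\ell-1}\frac{n_k-1}{n_k+5}\Big).$$

The second step also adds $2w_\ell\hat m_1^\ell+w_\ell^2\mathcal X_\ell$ to $m_3$. Therefore

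$$\mathbb E(V^L)^2=\mathcal X_L\sum_{\ell=1}^L\big(w_\ell^2+2w_\ell\,\hat m_1^\ell/\mathcal X_\ell\big),$$

which is (10). ∎

*Proof of Theorem 3.4.* The system (3)–(4) does not depend on $\lambda$. In this proof, $O(t^\kappa)$ denotes a bound in every $L^k$ as $t\downarrow0$. We have $U=O(t)$, so the Burkholder–Davis–Gundy (BDG) inequality gives $c=O(t)$ and $V=U+O(t^2)$. Since $Z(\lambda)\sim\nu_0\lambda$, the first claim follows from (4) and (5).

Write $\omega=\omega_{12}$ and $Q=Q_{12}$. By (3),

$$d\log(1/\omega)=d\beta+(1+\omega/3)\,dt,$$

where $\beta$ is a Brownian motion with variance $2t$. Since $1/\omega\to0$ at zero, it follows that

$$\omega=3A'/A,\qquad A_t:=\int_0^te^{-\beta_s-s}\,ds.$$

The variables $A_t/t$, $A_t'$, $X_t$ and their reciprocals tend to $1$ in every $L^k$. In particular, $Q=O(t^{-2})$ and $1/Q=O(t^2)$.

Take $i=(1,1)$ and $j=(2,2)$, and put $I_t=A_t^3e^{2t}$. Then $IR_{i2}$ is a local martingale that vanishes at zero. Its quadratic variation has density

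$$I^2(3R_{i2}^2+2U_{ii}Q)\le5I^2U_{ii}Q=O(t^5).$$

So BDG gives $R_{i2}=O(1)$, and likewise $R_{j1}=O(1)$. Hence $P:=R_{i2}R_{j1}/Q=O(t^2)$.

Next,

$$IU_{ij}=\int_0^tI\omega P\,ds+N_t=N_t+O(t^5),$$

where $N$ is a martingale whose quadratic variation has density $I^2(3U_{ij}^2+2U_{ii}U_{jj})$. By (4) and the moment bounds, this density divided by $t^8$ tends to $2\nu_0^2$ in every $L^k$. So $N=O(t^{9/2})$ and $\mathbb EN_t^2\sim\frac29\nu_0^2t^9$. Therefore

$$-\mathbb E[V_{ij}b^U_{ij}]=\mathbb E[\omega V_{ij}(U_{ij}-P)]=\mathbb E[\omega N^2/I^2]+O(t^{5/2})\sim\tfrac23\nu_0^2t^2. \tag{17}$$

Finally, put $j'=(1,2)$ and $E_e(t)=\mathbb E[V_{ii}V_{ee}+2V_{ie}^2]$ for $e\in\{j,j'\}$. Computing $\mathbb E[J_i^2J_e^2]$ from both sides of (16) gives

$$E_j(\lambda)=Z(\lambda)^2\,\mathbb E[K_{11}K_{22}],\qquad E_{j'}(\lambda)=Z(\lambda)^2\,\mathbb E[K_{11}^2].$$

Statement 3 of Lemma A.5 gives

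$$E_e'=5E_e+\mathbb E[\nu_t(V_{ii}+V_{ee})]+4\,\mathbb E[V_{ie}b^U_{ie}].$$

The middle term does not depend on $e$, because each triple $(X,Xc_e,V_{ee})$ obeys the moment equations in the proof of Theorem 3.2. Also $b^U_{ij'}=0$. By (17), $E_{j'}(\lambda)-E_j(\lambda)\sim\frac89\nu_0^2\lambda^3$. Since $K_{11}\overset d=K_{22}$,

$$\mathbb E(K_{11}-K_{22})^2=\frac{2\,\big(E_{j'}(\lambda)-E_j(\lambda)\big)}{Z(\lambda)^2}\sim\frac{16}9\lambda.\qquad∎$$

## Appendix B. Additional observations

### B.1. Comparison with the earlier dispersion formula

Let $\boldsymbol\delta^\ell=\partial f/\partial\mathbf h^\ell$. Part 2 of the gradient independence lemma of Seleznova & Kutyniok (2022, Lemma A.4) factorizes a mixed moment of forward and backward norms over the layers. In doing so, it holds the direction of $\boldsymbol\delta^\ell$ fixed while averaging over $\mathbf W^\ell$.

However, homogeneity gives $\langle\boldsymbol\delta^\ell,\mathbf h^\ell\rangle=f(x)$ in every layer, so the alignment of the two passes is correlated across layers. Over $tM$ layers the factorization yields the factor $e^t$, whereas (10) corresponds to the factor $G(t)$. The two agree to first order in $t$.

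### B.2. Two independent checks

Hanin & Nica (2020, Proposition 3 of the arXiv version) show by path counting that the limiting dispersion of the weight component lies between two universal multiples of $e^{5\lambda}$. Formula (8) lies between $e^{5\lambda}/3$ and $e^{5\lambda}$, in agreement with this. An expression asymptotic to $e^{5\lambda}/(2\lambda)$ would violate their lower bound.

For a direct check of (10), take $L=3$, $a=1$, $x=1$ and all widths equal to one. Then

$$\Theta_W=1_{W_1>0,\,W_2>0}\,\big(W_1^2W_2^2+W_1^2W_3^2+W_2^2W_3^2\big),$$

with independent $W_k\sim\mathcal N(0,2)$. Hence $\mathbb E\Theta_W^2=\frac14(3\cdot144+6\cdot48)=180$. Formula (10) gives $36\,(3+6/3)=180$.
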